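# What Offline Data Can Save in Online Anomaly Thresholding under Bounded Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data can warm-start an online anomaly threshold, but it may come from the wrong distribution. Sun, Sankararaman and Narayanaswamy (2024) ask for algorithms that benefit from matching data and suffer bounded degradation otherwise. We determine how large the benefit can be when that bound is uniform over distributions. We consider i.i.d. continuous scores, a fixed quantile level, and the expected number of mistakes plus $\gamma\le 1/2$ times the number of abstentions. Without offline data, the minimax cost on $T$ scores is $V_T=\Theta(\sqrt T)$.

1. If an algorithm never costs more than $V_T+D$, where $1\le D=o(\sqrt T)$, then matching data of any size saves at most $(c_\gamma+o(1))\,V_T/\ln^{2/3}(\sqrt T/D)$, for an explicit constant $c_\gamma$.
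2. An algorithm that knows $T$ and has $T\ln T$ offline samples attains this bound, including the constant, when $D\to\infty$. For constant $D$ it attains the same order.
3. If constant degradation is required at all horizons, the best sustainable saving has order $\sqrt T/\ln T$. It is attained while the stream is no longer than the offline dataset.

## 1. Introduction and Motivation

An online anomaly detector must decide whether each incoming score exceeds the $p$th quantile of an unknown distribution. When a score is close to the estimated threshold, the detector either abstains or risks a mistake. Logged scores offer a way to avoid this cost, provided that they describe the current stream.

Sun et al. (2024) formalized this problem and gave an algorithm that tests the offline data before relying on it. For well-separated datasets, their Theorem 5 shows that matching data reduces abstentions, while mismatched data adds at most $\hat\tau$ mistakes and abstentions. The quantity $\hat\tau$ does not depend on $T$, but it grows without bound as the offline and online distributions approach each other. This leaves open how much can be gained by an algorithm whose degradation is bounded for all pairs of distributions at once.

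### 1.1. Desiderata for the use of offline data

We study the uniform form of their desideratum (iv).

**(i) Bounded degradation.** For every pair of distributions, the algorithm costs at most $D$ more than the minimax algorithm that has no offline data.

**(ii) Large saving.** When the two distributions coincide, it costs as little as possible.

The benchmark in (i) has to be optimal, since a wasteful benchmark can be improved without any offline data.

### 1.2. Main results and technical contributions

**1. A lower bound for all algorithms.** Under (i) with $1\le D=o(\sqrt T)$, the fraction of the cost that can be saved is at most $(c_\gamma+o(1))\ln^{-2/3}(\sqrt T/D)$ (Theorem 2). Saving any fixed fraction therefore requires degradation $\Omega(\sqrt T)$.

**2. A matching construction.** Constant degradation still permits a saving of order $\sqrt T/\ln^{2/3}T$, given $T$ and $T\ln T$ offline samples. Once $D\to\infty$, the constant $c_\gamma$ is attained (Theorem 5). The algorithm reduces its trust in the offline data at a logarithmic rate, so that benefits at earlier time scales pay for harm at later ones.

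**3. Knowing the horizon changes the exponent.** With constant degradation at every horizon, the optimal sustained saving is $\Theta(\sqrt T/\ln T)$, given at least $T$ offline samples (Theorems 3 and 4).

## 2. Notations and Problem Formulation

### 2.1. Stream, anomalies and offline data

Fix $p\in(0,1)$ and put $\sigma=\sqrt{p(1-p)}$. All distributions have continuous distribution functions and unique quantiles. The scores $S_1,S_2,\dots$ are i.i.d. from $f$, and the label is $y_t=\mathbf 1\{S_t>Q_f(p)\}$. An independent offline dataset contains $N$ i.i.d. scores from $f_0$.

At time $t$, a possibly randomized algorithm sees the dataset and $S_{1:t}$, and outputs $\hat y_t\in\{0,1,*\}$, where $*$ means abstention. Labels are never revealed.

### 2.2. Performance measures

Fix $\gamma\in(0,1/2]$ and let

$$\mathrm{Cost}_T(f,f_0)=\mathbb E[\text{Mistakes}+\gamma\cdot\text{Abstains}].$$

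At $\gamma=1/2$, abstaining costs as much as guessing, so this case covers the pure count of mistakes.

Let $z=\Phi^{-1}(1-\gamma)$. Let $X\sim\mathcal N(z,1)$ have density $g$, and put $g_0=g(0)$. Define

$$\rho(x)=\gamma x_++(1-\gamma)x_-,\qquad W(x)=\min\{\gamma\Phi(z-x),\,(1-\gamma)\Phi(x-z)\}.$$

Then $W'=-\rho' g$ and $\int W=\mathbb E\rho(X)=g_0$. The constants in our results are

$$\kappa=\frac{9\pi^2}{g_0^2}\int W^2,\qquad c_\gamma=\frac{\kappa^{2/3}}6 .$$

For example, $c_{1/2}\approx1.70$. We write $\langle x\rangle=1+|x|$. Unnamed constants may depend on $p$, $\gamma$ and fixed auxiliary choices, but not on $T$, $N$ or the distributions.

### 2.3. The benchmark without offline data

A rule with *cuts* $k^-,k^+$ looks at the rank of $S_t$ among $S_{1:t}$. It outputs $1$ if the rank exceeds both cuts, $0$ if it exceeds neither, and $*$ otherwise.

The *benchmark* uses the lower $\gamma$- and $(1-\gamma)$-quantiles $k_t^-,k_t^+$ of $\mathrm{Bin}(t,p)$. This is the reject rule of Chow (1970) applied to ranks.

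**Proposition 1.** The benchmark has the same cost $V_T=4\sigma g_0\sqrt T+O(\ln(2T))$ for every $f$. No algorithm without offline data has smaller worst-case cost.

**Definition 2.1.** The *saving* is $\mathrm{Sav}_T(f,f_0)=V_T-\mathrm{Cost}_T(f,f_0)$. An algorithm has *degradation at most $D$ at horizon $T$* if $\mathrm{Sav}_T(f,f_0)\ge-D$ for all $f,f_0$.

## 3. Lower Bound: Bounded degradation limits the saving

**Theorem 2 (Main lower bound).** Let $D=D_T\ge1$ satisfy $\Lambda:=\ln(\sqrt T/D)\to\infty$. For every $N$ and $f_0$, every algorithm with degradation at most $D$ at horizon $T$ satisfies

$$\mathrm{Sav}_T(f_0,f_0)\le(c_\gamma+o(1))\,V_T\,\Lambda^{-2/3}.$$

The $o(1)$ term is uniform over $N$, $f_0$ and the algorithm.

**Theorem 3 (Sustained savings).** There is a constant $C$ such that the following holds for all large $T$ and all $N,f_0$. If an algorithm has degradation at most $T^{1/4}$ at horizon $T$, then

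$$\mathrm{Sav}_t(f_0,f_0)\le C\sqrt t/\ln t\qquad\text{for some }t\in[T^{3/4},T].$$

*Remark 3.1.* Both proofs keep the offline distribution fixed. They therefore apply to any number of offline datasets, and to algorithms that know $f_0$ exactly.

**Proof sketch.** We average the saving over a location family through $f_0$. The prior decays logarithmically across $\Lambda$ scales, and the Bayes rule gains $O(\Lambda^{-2})$ over the benchmark at each scale. We then collapse an interval of radius $h/\sqrt T$ into an atom at $f_0$, which adds $O(h^3)$. Dividing by the mass of the atom bounds the saving by $O(\sqrt T\,(1/(h\Lambda)+h^2))$, and we optimize $h$. The full proofs are in Appendix B.

## 4. Special Case I: Unknown horizon

Both of our algorithms use the following template, with different shift functions $\Psi_t$. Here $[\cdot]$ rounds toward zero.

> **Algorithm 1: Thresholding with shifted cuts**
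>
> Let $\hat q$ be the $\lceil pN\rceil$th smallest offline score. At each time $t$:
>
> 1. Compute $B_t=\#\{i\le t:S_i\le\hat q\}$ and $Y_t=(tp-B_t)/(\sigma\sqrt t)$.
> 2. Decide with the cuts $k_t^++[\sigma\sqrt t\,\Psi_t(z+Y_t)]$ and $k_t^--[\sigma\sqrt t\,\Psi_t(z-Y_t)]$.

For an unknown horizon, we fix a small constant $b>0$ and take

$$\Psi_t(z+y)=-\frac{b}{1+\ln(1+\sqrt t)}\cdot\frac{y}{(1+y^2)^2}.\tag{1}$$

This moves the abstention band toward $\hat q$ without changing its width.

**Theorem 4.** For every $D>0$ there are $c,T_0>0$ and an algorithm that does not know the horizon, with the following guarantees.

- For all $T,N,f,f_0$, its expected number of abstentions is at most the benchmark's. Its expected number of mistakes exceeds the benchmark's by at most $D$.
- For $T_0\le T\le N$ and all $f_0$, we have $\mathrm{Sav}_T(f_0,f_0)\ge c\sqrt T/\ln T$.

Theorem 3 shows that this order is optimal.

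**Proof sketch.** Suppose that $\hat q$ is wrong by $\theta$ on the probability scale. Moving toward it helps while $t\ll\theta^{-2}$ and hurts when $t$ is of order $\theta^{-2}$. For a constant level of trust $\lambda$, the two effects cancel to first order and leave a second-order loss. If trust declines so that $-d\lambda/d\ln t$ is at least a suitable multiple of $\lambda^2$, the early benefit covers this loss too. This leads to $\lambda\asymp1/\ln t$.

## 5. Special Case II: Known horizon

**Theorem 5 (Main construction).** Let $N\ge T\ln T$, $D=D_T\to\infty$ and $\Lambda=\ln(\sqrt T/D)\to\infty$. There is an algorithm with degradation at most $D$ at horizon $T$ such that, for all $f_0$,

$$\mathrm{Sav}_T(f_0,f_0)\ge(c_\gamma-o(1))\,V_T\,\Lambda^{-2/3}.$$

For every fixed $D>0$ and $N\ge T\ln T$, a saving of $\Omega(\sqrt T/\ln^{2/3}T)$ is achievable, with a constant depending on $D$.

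**Proof sketch.** At the horizon, declining trust leaves a surplus on streams with $|\theta|\lesssim T^{-1/2}$. Its integral over $\theta$ has order $1/\Lambda$. We spend it by snapping a cut to the offline threshold whenever the two are within about $h$ standard errors. Snapping saves order $h^2\sqrt T$ on a matching stream, while its integrated harm has order $h^3$. We can thus afford $h\asymp\Lambda^{-1/3}$. A final correction redistributes the surplus so that it covers the harm for each $\theta$. Appendix C proves Theorems 4 and 5.

## 6. Related Work

**Doing well at a point.** Limiting worst-case risk while exploiting prior information goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). The closest work is Bickel (1983), who studies a single normal-mean estimate that must do well at one point. Brown and Low (1996) give general constrained risk inequalities, and Armstrong, Kline and Sun (2023) treat possibly biased auxiliary estimates. These works constrain the risk of one estimate. Our constraint is on a sum over sample sizes, and the logarithmic rates come from transferring risk between those sizes.

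**Tools.** The lower bound uses the method of Blyth (1951). Logarithmic cutoffs are familiar from admissibility in the critical dimension two (Brown, 1971). Snapping is Hodges' device (see Le Cam, 1953). The proof of Proposition 1 uses the Ramsey reduction to comparison algorithms of Moran, Snir and Manber (1985).

**Biased offline data.** Cheung and Lyu (2024) show that biased offline data cannot in general improve bandit guarantees without a bound on the bias. Zhang, Zhu and Xie (2025) study related trade-offs in pricing. When losses are observed, constant regret to a designated baseline is compatible with low regret to other strategies (Even-Dar et al., 2008; Sani, Neu and Lazaric, 2014). A thresholding algorithm does not observe its losses.

**Thresholding and abstention.** Liang, Ren and Chen (2026) give minimax rates for online conformal calibration under drift. Blanchard et al. (2026) give mistake–abstention trade-offs under adversarial injections. We know of no earlier determination of the saving under uniformly bounded degradation for the problem studied here.

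## 7. Discussion

Uniformly bounded degradation permits large absolute savings, but only a vanishing relative saving. This is consistent with the theorems of Sun et al. (2024), whose degradation bound depends on the distributions and whose guarantees hold with high probability.

Our results concern expected cost on stationary streams, and they are asymptotic in $T$ for fixed $p$ and $\gamma$. The constructions use one offline dataset. We do not determine the optimal saving for $N\ll T\ln T$ with a known horizon, or the optimal constant with an unknown horizon.

# Supplementary Materials

## A. Proof of Proposition 1

Let $J_t=\#\{i\le t:S_i\le Q_f(p)\}\sim\mathrm{Bin}(t,p)$. Then $y_t=1$ exactly when the rank of $S_t$ exceeds $J_t$.

We use two forms of the central limit theorem. The Berry–Esseen theorem gives $k_t^\pm=tp\pm z\sigma\sqrt t+O(1)$. Also, $(tp-J_t)/(\sigma\sqrt t)$ can be coupled to a standard normal variable with expected distance $O(t^{-1/2})$ (Esseen, 1958).

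**Lemma A.1.**

(a) Suppose the cuts depend only on the order statistics of $S_{1:t}$ and the offline data. The expected cost of step $t$ is at most

$$t^{-1}\,\mathbb E[\rho(k^+-J_t)+\rho(J_t-k^-)],\tag{2}$$

with equality if $0\le k^-\le k^+\le t$.

(b) Let $f$ be drawn from a prior, with $f_0$ fixed. Condition on the order statistics and on an event determined by them and $f$. Every algorithm has conditional cost at least the minimum over $k^\pm$ of the conditional version of (2).

*Proof.* The cost of one decision is the sum of

$$(1-\gamma)\mathbf 1\{\hat y=1,y=0\}+\gamma\mathbf 1\{\hat y\ne1,y=1\}$$

and the same expression with $0$ and $1$ interchanged. Given $f$ and the order statistics, the arrival order is uniform. Averaging over the rank gives (2).

Moving an out-of-range cut into $[0,t]$ changes no decision and decreases (2). Between crossed cuts, (2) charges $1-\gamma$, while the rule pays $\gamma$. This proves (a).

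In (b), the conditional probability of $y_t=1$ depends on the arrival order only through the rank, and is nondecreasing in it. Each of the two cost terms is therefore minimized by a cut. ∎

The formula for $V_T$ follows by summing $2\sigma g_0t^{-1/2}+O(1/t)$. The relative order of $S_{1:t}$ is independent of $J_t$, and $k_t^\pm$ minimize (2) among constants. Hence the benchmark is optimal among rules that see only the relative order.

Now take any algorithm without offline data, and let $\epsilon>0$. For distinct positive integers $i_1,\dots,i_T$, feed it independent scores uniform on the cells $[i_s,i_s+1)$. Colour each $T$-set of integers by the laws of the decisions, rounded to precision $\epsilon$, under all arrival orders. Ramsey's theorem gives an infinite monochromatic set.

Let $f$ be uniform on $m$ of its cells, mixed with weight $1/m$ of a Gaussian to make quantiles unique. Outside an event of probability $O(T^2/m)$, the scores come from distinct cells, none containing $Q_f(p)$. The cells then determine the labels. Given the cells, the law of each decision is within $O(\epsilon)$ of a function of the relative order so far. So the cost is at least $V_T-O(T\epsilon+T^3/m)$. Let $m\to\infty$ and $\epsilon\to0$. ∎

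## B. Proofs of the lower bounds

### B.1. The hard family

Consider the asymmetric Laplace densities

$$f_\theta(s)=\sigma\exp\{-[p(s-\theta)_++(1-p)(s-\theta)_-]/\sigma\},$$

whose $p$th quantile is $\theta$. An increasing transformation carries the member $\theta=0$ to any prescribed offline distribution and preserves labels. We may therefore assume that $f_0$ is this member, and treat the offline data as internal randomness. Let $s_t(\theta)$ be the algorithm's expected saving at step $t$ under $f_\theta$.

Let $\ell\to\infty$, with $L:=e^\ell/\sqrt T\le T^{-\epsilon}$ for some fixed $\epsilon>0$. Define

$$\chi(\theta)=\frac1{2\ell}\ln\frac{\theta^2+L^2}{\theta^2+1/T},\qquad \Pi(d\theta)=\chi(\theta)^2\,d\theta .$$

Direct calculation gives

$$0<\chi\le1,\qquad|\theta\chi'(\theta)|\le\min\{1/\ell,\,2\chi(\theta)\},\qquad\Pi(\mathbb R)\le CL/\ell^2.\tag{3}$$

Also, $\chi=1-O(1/\ell)$ on $|\theta|\le T^{-1/2}$.

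**Lemma B.1.** Uniformly over algorithms, the following hold.

(i) Let $h=(\kappa/\ell)^{1/3}$, and obtain $\Pi'$ from $\Pi$ by moving the mass of $\{|\theta|\le h/\sqrt T\}$ to $0$. Then

$$\sum_{t\le T}\int s_t\,d\Pi'\le\left(\tfrac43+o(1)\right)\sigma g_0h^3.$$

(ii) If $\ell=\frac14\ln T$, then

$$\sum_{t\le T}\int s_t\,d\Pi+\frac1\ell\sum_{T^{3/4}<t\le T}\frac{s_t(0)}{\sqrt t}\le\frac C\ell.$$

**Proof of Theorem 2.** Take $\ell=(1-2\epsilon)\Lambda$ for a small $\epsilon>0$. Then $L\le T^{-\epsilon}$ and $DL\le1$. The left side of (i) is at least $\Pi'(\{0\})\,\mathrm{Sav}_T(f_0,f_0)-O(\ell^{-2})$, and $\Pi'(\{0\})\sim2h/\sqrt T$. Hence

$$\mathrm{Sav}_T(f_0,f_0)\le\left(\tfrac23+o(1)\right)\sigma g_0h^2\sqrt T=(1+o(1))\,V_Th^2/6 .$$

Let $\epsilon\to0$. ∎

**Proof of Theorem 3.** In (ii), the first sum is at least $-T^{1/4}\Pi(\mathbb R)=-O(\ell^{-2})$. Thus $\sum_{T^{3/4}<t\le T}s_t(0)/\sqrt t\le C$.

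Write $A_t=\mathrm{Sav}_t(f_0,f_0)$. Summation by parts, with $A_T\ge-T^{1/4}$ and $A_t\le V_t$, gives

$$\sum_{T^{3/4}<t<T}A_t\left(t^{-1/2}-(t+1)^{-1/2}\right)\le C'.$$

If $A_t>C''\sqrt t/\ln t$ throughout this range, the sum is at least $(C''/2)\ln(4/3)(1-o(1))$. This is impossible for a large enough constant $C''$. ∎

### B.2. Proof of Lemma B.1

Let $\Pi_t$ be the measure against which $s_t$ is integrated. Rescale it by $u=\theta\sqrt t$ and multiply by $\sqrt t$. The result is

$$\mu_t(du)=\chi_t(u)^2du+\omega_t(du),\qquad\chi_t(u)=\chi(u/\sqrt t).$$

In case (i), put $h_t=h\sqrt{t/T}$. Then $\omega_t$ has total mass zero, support in $[-h_t,h_t]$, and total variation at most $4h_t$. In case (ii), $\omega_t=\ell^{-1}\delta_0$ for $t>T^{3/4}$, and it vanishes otherwise.

Times $t\le t_0:=\ell/L^2$ contribute at most $\Pi(\mathbb R)V_{\lfloor t_0\rfloor}=O(\ell^{-3/2})$. From now on let $t>t_0$, $M=\ln T$ and $\eta=t^{-1/4}M^3$. Since $t\ge T^{2\epsilon}$, the quantity $\eta$ is polynomially small in $T$.

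**Step 1: Reduction to a Gaussian calculation.** Let $\hat\theta$ be the $\lceil tp\rceil$th smallest score, and let $J(s)=\#\{i\le t:S_i\le s\}$. We use the argument of Bahadur (1966). With probability $1-O(T^{-10})$, we have $|J(\theta)-tp|\le\sigma M\sqrt t/2$ and

$$J(\theta+s)-J(\theta)=t\sigma s+O(t^{1/4}M^2)\qquad(|s|\le3M/\sqrt t).$$

This follows from Bernstein's inequality on a grid of spacing $1/t$ and monotonicity of $J$. Consequently $\sqrt t\,|\hat\theta-\theta|\le M$, and

$$J(\hat\theta+x/\sqrt t)=tp+\sigma\sqrt t\,x+O(t^{1/4}M^2)\qquad(|x|\le2M).\tag{4}$$

Condition (4) depends only on the configuration $(S_{(i)}-\hat\theta)_{i\le t}$, whose law does not depend on $\theta$.

The log-likelihood is concave in $\theta$, with derivative $(tp-J(\theta))/\sigma$. Integrate (4), and use concavity to bound the tails. On $|x|\le M$, the likelihood normalized in the coordinate $x=\sqrt t(\theta-\hat\theta)$ is the standard normal density times $1+O(\eta)$. In a location family, this normalized likelihood is also the conditional density of $x$ given the configuration.

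Discard the event that (4) fails or $|x|>M$. This costs $O(T^{-10})$, since the saving at a step is at most one. Apply Lemma A.1(b) on the remaining event.

For the upper cut, put $y=z+\sqrt t\,\hat\theta$. Then

$$\frac{k_t^+-J_t}{\sigma\sqrt t}=y-u+O(\eta),$$

and the normalized likelihood is $g(y-u)(1+O(\eta))$. Moving the cut by $d\sigma\sqrt t$ changes the weighted, rescaled loss by $\int_0^d\tilde H$, for a nondecreasing function $\tilde H$. With $\rho'$ denoting the right derivative, put

$$H(d)=\int\rho'(y-u+d)\,g(y-u)\,\mu_t(du).$$

Since $\rho'$ is nondecreasing and $|\rho'|\le1$,

$$H(d-C\eta)-\tau\le\tilde H(d)\le H(d+C\eta)+\tau,\tag{5}$$

where

$$\tau=\int\big(C\eta+\mathbf 1\{|y-u|>M/2\}\big)\,g(y-u)\,\mu_t(du).$$

Let $G_t(y)$ be the supremum of $-\int_0^d\tilde H$ over all $d$ and all nondecreasing $\tilde H$ satisfying (5). The lower cut gives the same bound by reflection, because $\mu_t$ is even. The loss carries a factor $\sigma/\sqrt t$, and $d\hat\theta=dy/\sqrt t$. Therefore

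$$\int s_t\,d\Pi_t\le\frac{2\sigma}t\int G_t(y)\,dy+O(T^{-10}).\tag{6}$$

**Step 2: The prior is locally almost flat.** Define

$$a=a(y)=\chi_t(\langle y\rangle),\qquad e(x)=\chi_t(y-x)-a,$$

$$\nu=\|e\|_{L^4(g)},\qquad\beta=a^{-2}\int g(y-u)\,|\omega_t|(du).$$

By (3), $|e(x)|\le\ell^{-1}\big|\ln(|y-x|/\langle y\rangle)\big|$. Together with the other bounds in (3), this gives

$$\nu\le\frac C{\ell\langle y\rangle},\qquad a(y)\ge\frac{a(0)}{\langle y\rangle^2},\qquad a(0)\ge\frac{\ln(tL^2/2)}{2\ell}\ge\frac1\ell.\tag{7}$$

Moreover, $\nu/a\to0$ uniformly in $t$ and $y$. For $|y|\le\ell^{1/4}$, this follows from $a\ge c\ln\ell/\ell$. For larger $|y|$, (3) gives $|e(x)|\le Ca\langle x\rangle/|y|$ on $|x|\le|y|/2$. Elsewhere $|e|\le1$, and the Gaussian tail is negligible against $a\ge\langle y\rangle^{-6}$.

In case (i), call $t$ *early* if $t\le T/\ell^8$ and *late* otherwise. At late times, $a(0)=1-O(\ln\ell/\ell)$. In case (ii), $a(0)\ge1/3$ whenever $\omega_t\neq0$. Thus (7) gives

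$$\beta\le Ce^{-y^2/4}\times\begin{cases}\ell^{-2}&\text{in case (i), early},\\h_t&\text{in case (i), late},\\\ell^{-1}&\text{in case (ii)}.\end{cases}\tag{8}$$

So $\delta:=\nu/a+\beta+\eta\to0$ uniformly.

We also have $\tau\le C\eta a^2$. For the tail of the density part, use Cauchy–Schwarz and $\nu\le a$. For the tail of $\omega_t$, use (8), noting that this term vanishes unless $|y|\ge M/2-1$.

Expanding $\chi_t^2=(a+e)^2$ gives

$$H(d)=a^2H_0(d)+2a\int\rho'(x+d)e(x)g(x)\,dx+O(\nu^2)+H_\omega(d).\tag{9}$$

Here $H_0(d)=\gamma-\Phi(-z-d)=g_0d+O(d^2)$, and $H_\omega$ is the contribution of $\omega_t$, with $|H_\omega|\le a^2\beta$. Hence $\tilde H(d)=a^2(H_0(d)+O(\delta))$. Only $|d|\le C\delta$ can produce a gain, and

$$G_t\le Ca^2\delta^2.\tag{10}$$

Write $\|F\|_*^2=\sum_{t_0<t\le T}t^{-1}\int F^2\,dy$. Since $\sum_{t_0<t\le T}1/t\le2\ell$ and $\int a^2dy\le\sqrt t\,\Pi(\mathbb R)$, we have

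$$\|\nu\|_*^2=O(1/\ell),\qquad\|a\eta\|_*^2=O(LM^7)=o(\ell^{-3}).\tag{11}$$

In case (ii), (8) gives $\|a\beta\|_*^2=O(1/\ell)$. Equations (6), (10) and (11) now prove (ii). It remains to find the constant in (i).

**Step 3: Early times.** Put

$$I(y)=\int\rho'(x)e(x)g(x)\,dx=-(W*\chi_t')(y).$$

By Cauchy–Schwarz, replacing $\rho'(x+d)$ by $\rho'(x)$ changes the integral in (9) by $O(\nu\sqrt{|d|})$. So on $|d|\le C\delta$,

$$\tilde H(d)=a^2g_0d+2aI+O\big(a^2(\delta^{3/2}+\beta+\eta)\big).$$

Maximizing the resulting quadratic gives

$$G_t\le2I^2/g_0+Ca^2\delta(\delta^{3/2}+\beta+\eta).$$

Over early times, $\|a\beta\|_*^2=O(\ell^{-3})$. By (11) and Cauchy–Schwarz, the error term contributes $o(1/\ell)$.

Next,

$$\chi_t'(u)=\frac1\ell\left(\frac u{u^2+tL^2}-\frac u{u^2+t/T}\right).$$

Its Fourier transform at $\xi$ has modulus $(\pi/\ell)\big(e^{-|\xi|\sqrt{t/T}}-e^{-|\xi|L\sqrt t}\big)\le\pi/\ell$. Plancherel's theorem gives $\int I^2\le\pi^2\|W\|_2^2/\ell^2$. Therefore

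$$\sum_{\text{early}}\frac1t\int G_t\le\frac{4\pi^2\|W\|_2^2}{g_0\ell}+o(1/\ell)=\left(\tfrac49+o(1)\right)g_0h^3.\tag{12}$$

**Step 4: Late times.** Here $\sum1/t=O(\ln\ell)$. Let $\Omega(s)=\omega_t((-\infty,s])$, which vanishes for $|s|>h_t$. Since $\omega_t$ has total mass zero, replacing $g(y-u)$ by $g(y)$ gives

$$H_\omega(d)=g(y)\,\Omega(y+d)+O(h_t^2e^{-y^2/4}).$$

Put $\bar h=h_t+1/\ell$. For $|y|\le1$, we have $\delta\le C\bar h$ and $a=1-O(\ln\ell/\ell)$. Fix a sufficiently large constant $C_1$.

If $|y|>C_1\bar h$, the $\Omega$ term in (5) vanishes for all $|d|\le C\delta$. The argument for (10) then gives

$$G_t\le C\big(\nu^2+a^2\eta^2+h_t^4e^{-y^2/5}\big).$$

These values contribute $O(\ell^{-2}\ln\ell+h^4)=o(1/\ell)$.

If $|y|\le C_1\bar h$, then for $|d|\le C\bar h$, equation (9) becomes

$$H(d)=g_0\big[d+\operatorname{sgn}(y+d)\,(h_t-|y+d|)_+\big]+O(\bar h^2+1/\ell),$$

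apart from the single point $d=-y$. The main term is nondecreasing. It yields no gain when $|y|\ge h_t$. Otherwise its best move is $d=-y$, with gain $g_0|y|(h_t-|y|)$.

The shifts by $C\eta$ in (5) change the integral by $O(\eta\bar h)$. Hence

$$G_t(y)\le g_0|y|(h_t-|y|)_++O(\bar h^3+\bar h/\ell).$$

Integration over this range of $y$ gives $g_0h_t^3/3+O(\bar h^4+\bar h^2/\ell)$. Summing over $t$,

$$\sum_{\text{late}}\frac1t\int G_t\le\left(\tfrac29+o(1)\right)g_0h^3.\tag{13}$$

Equations (6), (12) and (13) prove (i). ∎

## C. Proofs for Algorithm 1

Condition on $\hat q$, let $F$ be the distribution function of the stream, and put

$$\theta=\frac{p-F(\hat q)}\sigma,\qquad v=|\theta|\sqrt T,\qquad n=\min\{1/|\theta|,\sqrt T\}\ge\sigma.$$

Let $\mathrm{Exc}_T(\theta)$ be the sum over $t\le T$ of the bounds (2) for Algorithm 1, minus $V_T$. It is an upper bound on the conditional excess cost. If $f=f_0$, then $F(\hat q)$ is a uniform order statistic, so

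$$\mathbb Ev^2\le CT/N.\tag{14}$$

### C.1. Normal approximation

For a shift function $\Psi$, define

$$r[\Psi](u)=\sum_\pm\mathbb E\big[\rho(X+\Psi(X\pm u))-\rho(X)\big],\qquad\mathcal G_T(\theta)=\sum_{t\le T}t^{-1/2}\,r[\Psi_t](\theta\sqrt t).$$

**Lemma C.1.** Suppose that each $\Psi_t$ satisfies $|\Psi_t(w)|\le C\langle w\rangle^{-3}$ and is $C$-Lipschitz between at most two jumps. Then

$$|\mathrm{Exc}_T|\le C'n,\qquad|\mathrm{Exc}_T-\sigma\mathcal G_T|\le C'n^{7/8}.$$

*Proof.* Put $u=\theta\sqrt t$. The variable $Y_t-u$ has bounded third absolute moment, and $\langle u+x\rangle^{-3}\le\langle u\rangle^{-3}\langle x\rangle^3$. Since $\rho$ is 1-Lipschitz, the $t$th terms of $\mathrm{Exc}_T$ and $\mathcal G_T$ are both $O(t^{-1/2}\langle u\rangle^{-3})$. Summation proves the first bound.

The variable $(J_t-B_t)/(\sigma\sqrt t)$ has mean $u$ and variance $O(|\theta|)$. So the pair $\big((tp-J_t)/(\sigma\sqrt t),\,Y_t\big)$ can be coupled to $(Z,Z+u)$, with $Z$ standard normal, at expected distance $O(\delta)$. Here $\delta=t^{-1/2}+|\theta|^{1/2}$.

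By Markov's inequality and the bounded density of $Z$, a jump separates the coupled arguments with probability $O(\sqrt\delta)$. Including rounding, the $t$th terms of $\mathrm{Exc}_T$ and $\sigma\mathcal G_T$ thus differ by

$$O\big(t^{-1/2}(t^{-1/4}+|\theta|^{1/4})\big).$$

Use this bound for $t\le\min\{T,|\theta|^{-9/4}\}$, where it sums to $O(n^{7/8})$. At later times the first bound sums to $O(n^{3/4})$. ∎

### C.2. Declining trust

Call a smooth function $\psi$ *regular* if $\psi,\psi',\psi''$ are $O(\langle w\rangle^{-3})$. Define

$$R_\psi(u)=\int W(x)[\psi(x+u)-\psi(x-u)]\,dx,\qquad P_\psi(u)=-\frac{R_\psi(u)}u,$$

$$\Gamma_\psi(u)=\frac{g_0}2\big(\psi(u)^2+\psi(-u)^2\big).$$

The function $P_\psi$ is even, continuous and $O(\langle u\rangle^{-4})$. For $0<\lambda\le1$,

$$r[\lambda\psi](u)=\lambda R_\psi'(u)+\lambda^2\Gamma_\psi(u)+O(\lambda^3\langle u\rangle^{-6}).\tag{15}$$

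To verify this, write $\rho(x+d)-\rho(x)=\rho'(x)d+m(x,d)$. The linear part gives $\lambda R_\psi'$, because $W'=-\rho'g$. The remainder $m$ is 1-Lipschitz in $d$, vanishes unless $|x|\le|d|$, and satisfies $\int m(x,d)\,dx=d^2/2$.

For $d=\lambda\psi(x\pm u)$, only $|x|\le C\lambda\langle u\rangle^{-3}$ contributes. On this range, $d=\lambda\psi(\pm u)+O(\lambda^2\langle u\rangle^{-6})$ and $g(x)=g_0+O(\lambda)$. This proves (15).

For a parameter $D_0\ge1$, set

$$\lambda(x)=\frac1{1+\ln(1+x/D_0)},\qquad\lambda_t=\lambda(\sqrt t).$$

All constants below are independent of $D_0$. We will use

$$-\lambda'(x)=\frac{\lambda(x)^2}{x+D_0},\qquad\frac{\lambda(sx)}{\lambda(x)}\le1+|\ln s|.\tag{16}$$

**Lemma C.2.** Let $\psi$ be regular with $\int\Gamma_\psi<\int P_\psi$. For $\Psi_t=\lambda_t\psi$,

$$\mathcal G_T(\theta)\le-2\sqrt T\lambda_TP_\psi(v)+\mathcal E+O(1),$$

where $|\mathcal E|\le C\sqrt T\lambda_T^2$. Moreover, $\mathcal E\le-cn\lambda(n)^2$ whenever $v$ and $n/D_0$ exceed suitable constants.

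*Proof.* Insert the upper bound from (15). As a function of real $t\ge1$, the summand has uniformly bounded total variation, so replacing the sum by an integral costs $O(1)$. Substitute $x=\sqrt t$ and integrate the $R_\psi'$ term by parts. By (16), this gives the stated inequality with

$$\mathcal E=2\int_0^{\sqrt T}\lambda(x)^2\left[\Gamma_\psi(\theta x)-\frac x{x+D_0}P_\psi(\theta x)+C\lambda(x)\langle\theta x\rangle^{-6}\right]dx.$$

The first bound on $\mathcal E$ follows from (16).

If $v\ge1$, then $n=1/|\theta|$. Substitute $x=ns$. Dominated convergence, justified by (16), gives

$$\frac{\mathcal E}{2n\lambda(n)^2}\longrightarrow\int_0^\infty(\Gamma_\psi-P_\psi)<0$$

as $v\to\infty$ and $n/D_0\to\infty$. ∎

**Lemma C.3.** Suppose that the shifts satisfy Lemma C.1. Suppose also that, for large $\sqrt T/D_0$ and all $\theta$,

$$\mathcal G_T(\theta)\le-c\sqrt T\lambda_T\langle v\rangle^{-4}+\mathcal E+O(1),\tag{17}$$

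with $\mathcal E$ as in Lemma C.2. Then $\mathrm{Exc}_T(\theta)\le CD_0$ for all $\theta$. For each fixed $v_1$, we also have $\mathrm{Exc}_T\le-c'\sqrt T\lambda_T$ on $v\le v_1$, once $\sqrt T/D_0$ is large.

*Proof.* Consider first $v\le v_1$. The negative term in (17) dominates both $\mathcal E$ and the approximation error $O(T^{7/16})$, because $\lambda_T\to0$ and $1/\lambda_T=O(\ln T)$. This proves the second assertion.

If $v$ and $n/D_0$ are both large, then $\mathcal E\le-cn/(1+\ln(1+n))^2$, which dominates $O(n^{7/8})$. So $\mathrm{Exc}_T\le0$.

In every remaining case $n=O(D_0)$, and Lemma C.1 gives $\mathrm{Exc}_T\le Cn=O(D_0)$. ∎

### C.3. Proof of Theorem 4

Take $D_0=1$ and $\psi(z+y)=-by/(1+y^2)^2$, as in (1). Let $\varphi$ be the standard normal density. We have

$$W(z+x)+W(z-x)=\min\{\gamma,\Phi(-|x|)\}=\int_z^\infty\mathbf 1\{|x|<s\}\,\varphi(s)\,ds.$$

Since $\psi(z+\cdot)$ is odd, integration gives

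$$P_\psi(u)=2b\int_z^\infty\frac{s\,\varphi(s)\,ds}{(1+(u+s)^2)(1+(u-s)^2)}\ge cb\langle u\rangle^{-4}.$$

Also $\int\Gamma_\psi=O(b^2)$. For small $b$, Lemmas C.2 and C.3 therefore apply, and $\mathrm{Exc}_T\le C$ for all $T$ and $\theta$.

If $f=f_0$ and $T\le N$, then (14) gives $v\le v_1$ with probability at least $1/2$, for a constant $v_1$. The expected saving is thus at least $c\sqrt T/\ln T$ for large $T$.

Both cuts move by the same integer. Hence the abstention probability is at most $(k_t^+-k_t^-)/t$, which is the benchmark's value. The mistake probability is at most

$$t^{-1}\mathbb E[(J_t-k^+)_++(k^--J_t)_+].$$

This equals (2) minus $\gamma(k_t^+-k_t^-)/t$, and it is exact for the benchmark. So $\mathrm{Exc}_T$ also bounds the excess number of mistakes.

Finally, use this algorithm with probability $\min\{1,D/C\}$, and the benchmark otherwise. ∎

### C.4. Proof of Theorem 5

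Fix $0<\kappa'<\kappa$ and $\epsilon\in(0,1)$. Put $h=(\kappa'\lambda_T)^{1/3}$ and $h_t=h\sqrt{t/T}$. We use

$$\Psi_t=\lambda_t\psi+\mathbf 1\{t>\epsilon T\}\big(\zeta_{h_t}+\lambda_T\xi_{t/T}\big),\qquad\zeta_h(w)=-w\,\mathbf 1\{|w|<h\}.\tag{18}$$

The functions $\psi$ and $\xi_s$ are chosen below. Throughout, $\sqrt T/D_0\to\infty$, so $h\to0$.

**Step 1: Collecting the surplus.** Let $\mathcal HW(w)=\pi^{-1}\,\mathrm{p.v.}\!\int W(w-u)\,du/u$ be the Hilbert transform. It satisfies $\|\mathcal HW\|_2=\|W\|_2$, and its truncations converge in $L^2$. Thus, for regular $\psi$,

$$\int P_\psi=-2\pi\int\psi\,\mathcal HW,\qquad\int\Gamma_\psi=g_0\|\psi\|_2^2 .$$

At $\psi=-b\,\mathcal HW$, the right sides are $2\pi b\|W\|_2^2$ and $g_0b^2\|W\|_2^2$. Take $b$ just below $2\pi/g_0$. Approximate $-b\,\mathcal HW$ in $L^2$ by a smooth $\psi$ that equals $-w^{-3}$ for all large $|w|$. Since $8\pi^2\|W\|_2^2/g_0=\frac89g_0\kappa$, we can arrange that

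$$\int\Gamma_\psi<\int P_\psi,\qquad2\int P_\psi>\tfrac89g_0\kappa'.\tag{19}$$

The tail of $\psi$ and $\int W=g_0$ also give $P_\psi(v)\sim2g_0v^{-4}$ as $|v|\to\infty$.

**Step 2: The effect of snapping.** We have

$$r[\zeta_h](u)=\sum_\pm\int_{-h}^h[\rho(\pm u)-\rho(w\pm u)]\,g(w\pm u)\,dw.$$

For $|u|\le1$, this gives

$$r[\zeta_h](u)=-g_0h^2+O(h^3+h|u|).\tag{20}$$

For all $u$, convexity bounds the bracket by $-\rho'(\pm u)w$. Expanding $g$ gives

$$r[\zeta_h](u)\le\tfrac23h^3j(u)+O(h^4\langle u\rangle^{-6}),\qquad j(u)=(1-\gamma)g'(-|u|)-\gamma g'(|u|).\tag{21}$$

Here $\int j=2g_0$. Define

$$\mathcal J(v)=\tfrac23\int_\epsilon^1s\,j(v\sqrt s)\,ds.$$

This function is even and continuous, has Gaussian tails, and satisfies $\int\mathcal J\le\frac89g_0$.

**Step 3: Redistributing the surplus.** By (19), $2P_\psi-\kappa'\mathcal J$ has positive integral, and it is asymptotic to $4g_0v^{-4}$. For small $c>0$, the function $2P_\psi-\kappa'\mathcal J-2c\langle v\rangle^{-4}$ therefore has positive integral and is positive outside a compact set. So it dominates some even, continuous, compactly supported function $\Xi_0$ of integral zero.

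Convolve $\Xi_0$ with an even Schwartz approximate identity whose Fourier transform has compact support. For a sufficiently narrow kernel, the result $\Xi$ satisfies $|\Xi-\Xi_0|\le c\langle v\rangle^{-4}$. Hence

$$-2P_\psi+\kappa'\mathcal J+\Xi\le-c\langle v\rangle^{-4},\qquad\hat\Xi\in C_c^\infty,\qquad\hat\Xi(0)=0.\tag{22}$$

For $s\in[\epsilon,1]$, we want $\xi_s$ to solve

$$\int\rho'(x)g(x)\,\xi_s(x+u)\,dx=\frac{\sqrt s}{2(1-\epsilon)}\,\Xi(u/\sqrt s).\tag{23}$$

The Fourier multiplier on the left is $A(\omega)=\int\rho'(x)g(x)e^{i\omega x}dx$. The distributional identity $(\rho'g)'=-(x-z)\rho'g+g_0\delta_0$ gives $A'=(-\omega+iz)A+ig_0$, with $A(0)=0$. Therefore

$$A(\omega)=ig_0e^{-\omega^2/2}\int_0^\omega e^{(\omega-x)^2/2}e^{izx}\,dx.$$

Let $\omega>0$. If $z=0$, the last integral is positive. If $z>0$, its imaginary part is positive, because $\sin(zx)$ is integrated against a positive, strictly decreasing weight. Since $A(-\omega)=\overline{A(\omega)}$, the only real zero of $A$ is a simple zero at the origin.

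By (22), Fourier division now solves (23). The solutions are real, and regular uniformly in $s\in[\epsilon,1]$. They satisfy

$$R_{\xi_s}'(u)=\frac{\sqrt s}{1-\epsilon}\,\Xi(u/\sqrt s).$$

**Step 4: Degradation.** For $t>\epsilon T$, we have $\lambda_t\asymp\lambda_T$ and $\langle\theta\sqrt t\rangle\asymp\langle v\rangle$. For any bounded $\Psi$,

$$\big|r[\Psi+\zeta_h]-r[\Psi]-r[\zeta_h]\big|(u)\le2\|\Psi\|_\infty\sum_\pm\mathbb P(|X\pm u|<h).\tag{24}$$

Combine (15), (21) and (24). At these times, the two extra terms in (18) increase $r$ at $u=\theta\sqrt t$ by at most

$$\tfrac23h_t^3j(u)+\lambda_TR'_{\xi_{t/T}}(u)+O(\lambda_Th\langle v\rangle^{-6}).$$

Sum with weights $t^{-1/2}$, replace sums by integrals at cost $O(1)$, and apply Lemma C.2. This yields

$$\mathcal G_T\le\sqrt T\lambda_T\Big[-2P_\psi(v)+\kappa'\mathcal J(v)+\Xi(v)+O(h\langle v\rangle^{-6})\Big]+\mathcal E+O(1).$$

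By (22), condition (17) holds. Lemma C.3 bounds the degradation by $C_2D_0$, for a constant $C_2$. Set $D_0=D/C_2$, which is at least one for large $T$. Then $\lambda_T\sim1/\Lambda$.

**Step 5: Saving.** Let $f=f_0$. By (14), $\mathbb Ev^2=O(1/\ln T)$, while $h^2\ge c(\ln T)^{-2/3}$. Hence $v/h\to0$ in probability.

The smooth terms in (18) change $\mathcal G_T$ by at most $C\sum_tt^{-1/2}\lambda_t=O(\sqrt T\lambda_T)$, which is $o(h^2\sqrt T)$. By (20) and Lemma C.1, with probability tending to one,

$$-\mathrm{Exc}_T\ge\left(1-\epsilon^{3/2}-o(1)\right)\tfrac23\,\sigma g_0h^2\sqrt T .$$

On the remaining event the excess is at most $D=\sqrt Te^{-\Lambda}=o(h^2\sqrt T)$. Thus

$$\mathrm{Sav}_T(f_0,f_0)\ge\left(1-\epsilon^{3/2}-o(1)\right)\frac{(\kappa')^{2/3}}6\,V_T\Lambda^{-2/3}.$$

Letting $\kappa'\uparrow\kappa$ and $\epsilon\downarrow0$ sufficiently slowly with $T$ proves the first assertion.

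For fixed $D>0$, keep $\kappa'$ and $\epsilon$ fixed and take $D_0=1$. Use the resulting algorithm with probability $\min\{1,D/C_2\}$, and the benchmark otherwise. This proves the second assertion. ∎
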